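\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]

\newcommand{\Var}{\mathit{Var}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pc}{\mathbin{\|}}
\newcommand{\col}[1]{\xrightarrow{#1}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\Mach}{\mathcal{M}}

\title{Games on Process Rewrite Systems in normal form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a two-player version of the acceptance problems that Bozzelli proved
decidable for Process Rewrite Systems (PRSs) in normal form. One player,
Scheduler, always chooses where to rewrite, and for some left-hand sides an
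opponent chooses the rule. Scheduler must produce an infinite derivation that
meets a fixed objective. The objective depends only on which of $n$ given sets
of rules are used at least once, and which are used infinitely often. For Petri
nets and for pushdown processes these games are decidable by known results. We
show that for PRSs in normal form they are undecidable for every satisfiable
objective. We then forbid synchronization, while keeping value return, and
classify all objectives: a satisfiable objective gives a decidable game if, and
only if, it merely prohibits the use of some of the $n$ sets. Both lower bounds
hold when the opponent owns a single process variable. The objective of using
three given sets of rules is undecidable already for two context-free threads
that never interact.
\end{abstract}

\section{Introduction}

Programs with recursive procedures or with an unbounded number of threads have
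infinitely many states. Pushdown processes are the standard model for the first
feature and Petri nets for the second, and for both of them model checking of
action-based linear temporal logic (ALTL) is decidable. When some choices of a
program can be controlled and others cannot, model checking gives way to solving
a game. Here too both models behave well. Parity games are decidable on pushdown
processes \cite{Wal01}, and on Petri nets if only one player moves tokens
\cite{AMSS13}.

Mayr's Process Rewrite Systems (PRSs) \cite{Mayr00} combine recursion and
parallelism. Full ALTL is undecidable for them, even without synchronization
\cite{BH96}, because a formula can dictate how two threads interleave. Extending
\cite{BBP03}, Bozzelli \cite{Boz04} obtained decidability for properties that do
not see the interleaving. Given a PRS in normal form and $n$ sets of rules, one
can decide whether some derivation uses exactly a prescribed family of these
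sets, and uses exactly a prescribed subfamily infinitely often. The proof
reorders derivations until only questions about Petri nets and pushdown
processes remain. It yields model checking over infinite runs for Boolean
combinations of formulae $F\psi$ and $GF\psi$ with $\psi$ propositional. The
result was later extended to all PRSs \cite{Boz06}, and to the logic with strict
eventually, strict always and their past counterparts \cite{BKRS09}. All these
results concern one player.

In this paper we determine how much of Bozzelli's theorem holds for two players.
We use a game that is decidable for both Petri nets and pushdown processes:
\emph{Scheduler} always chooses where to rewrite, and for some left-hand sides
\emph{Opponent} chooses the rule. The objectives are arbitrary Boolean
combinations of Bozzelli's conditions on infinite derivations. For PRSs in
normal form, every satisfiable objective turns out to be undecidable. Our main
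result concerns systems in normal form \emph{without synchronization}. For them
a satisfiable objective is decidable exactly when it is an invariant, that is,
when it only prohibits some of the sets of rules. In particular, a single
B\"uchi condition is undecidable, and so is a single co-B\"uchi condition. One
variable owned by Opponent suffices for these lower bounds, whereas with none
the problems are those of \cite{Boz04}. We also find the exact thresholds for
the game version of Bozzelli's problem on finite derivations.

The closest undecidability results that we know rely on a resource that is
missing here. In games on vector addition systems both players act on shared
counters \cite{ABO03}. Active context-free games \cite{MSS06} have moves like
ours, but their target is a regular language that inspects the whole current
word. In our main construction two threads share no state, no rule reads one in
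order to move the other, and the objective is invariant under reordering. The
only link between the threads is that the players see both. For comparison,
qualitative multi-target reachability is decidable for context-free Markov
decision processes in which a choice depends only on the ancestors of a process
\cite{EM20}.

Two earlier ideas guided the construction. Joyal \cite{Joy97} described the
order of a free lattice by a game on two boards, where one player decides when
to change board, and Whitman \cite{Whi42} showed that the free lattice on three
generators contains free lattices on any finite number of generators. Together
they suggest that three possible results per thread should be enough to transmit
data. Our proofs are direct and use no lattice theory. Keeping a player honest
by the threat of a challenge is a familiar device, akin to the forcing technique
of \cite{JS08}.

Section 2 recalls PRSs and the results that we use. Section 3 defines the games,
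states our theorems, and applies them to controller synthesis for the ALTL
fragment of \cite{Boz04}. Section 4 proves the theorems from three lemmata,
whose proofs are in the Appendix.

\section{Process Rewrite Systems}

We follow the syntax of \cite{Boz04}.

\subsection{Normal form and Multi B\"uchi Rewrite Systems}

\begin{Definition}[Terms]
Terms over a finite set $\Var$ of process variables are given by
$t::=\eps\mid X\mid t\pc t\mid X.(t)$ with $X\in\Var$. They are taken modulo the
congruence that makes $\pc$ associative and commutative with unit $\eps$, and
identifies $X.(\eps)$ with $X$.
\end{Definition}

\begin{Definition}[Normal form]
A \emph{PRS in normal form} is a finite set $\Re$ of rules, labelled by actions,
of three kinds:
\begin{itemize}
\item \emph{PAR rules} $p\to p'$, where $p\neq\eps$ and $p'$ are parallel
compositions of variables ($p'$ may be $\eps$);
\item \emph{calls} $X\to Y.(Z)$;
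\item \emph{returns} $Y.(W)\to Z$.
\end{itemize}
It is \emph{parallel} if it has only PAR rules, and \emph{sequential} if $\pc$
does not occur in it. It is \emph{synchronization-free} if the left-hand side of
every PAR rule is a single variable. A sequential PRS without returns is
\emph{context-free}.
\end{Definition}

A rule rewrites its left-hand side to its right-hand side. If it rewrites $t$ to
$t'$, then it also rewrites $t\pc s$ to $t'\pc s$, and $X.(t)$ to $X.(t')$. Thus
the caller $X$ in $X.(t)$ waits until $t$ vanishes or a return applies. A
\emph{redex} of a term is an occurrence of a left-hand side that can be
rewritten in this way. A \emph{derivation} is a finite or infinite sequence of
rewritings. In Mayr's hierarchy, synchronization-free systems belong to the
class PAD, and to the class PA if they have no returns.

\begin{Definition}[Multi B\"uchi Rewrite System]
An \emph{MBRS} with $n$ components is a PRS $\Re$ together with subsets
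$\Re_1,\ldots,\Re_n$ of $\Re$. The \emph{colour} of a rule $r$ is
$\{i\mid r\in\Re_i\}$. The \emph{type} of a derivation is the pair
$(K,K^\omega)$, where $K$ (resp.\ $K^\omega$) is the set of those $i$ such that
rules of $\Re_i$ are applied at least once (resp.\ infinitely often).
\end{Definition}

In \cite{Boz04} a derivation of type $(K,K^\omega)$ is called
$(K,K^\omega)$-accepting. Let $P_n$ be the set of subsets of $\{1,\ldots,n\}$.
The possible types are the pairs in $P_n\times P_n$ with $K^\omega\subseteq K$.
In our constructions the action of a rule is its colour. We write $t\col{C}t'$
for a rule of colour $C$, and omit $C$ when it is empty. All systems below are
in normal form.

\subsection{Known results}

\begin{Theorem}[see \cite{Boz04}]\label{thm:boz}
Given an MBRS in normal form, a variable $X$ and a type $(K,K^\omega)$, one can
decide whether there is a finite derivation from $X$ of type $(K,\emptyset)$,
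and whether there is an infinite derivation from $X$ of type $(K,K^\omega)$.
\end{Theorem}

\begin{Proposition}[see \cite{Wal01} and {\cite[Corollary 2]{AMSS13}}]
\label{prop:games}
The winner from a given configuration is computable for parity games on pushdown
systems. It is also computable for parity games on vector addition systems with
states that are \emph{single-sided}, meaning that the moves of one of the
players change only the control state.
\end{Proposition}

A \emph{machine} $\Mach$ is a deterministic two-counter machine. It has a finite
set $Q$ of states, containing distinct states $q_0$ and $q_F$, and a nonempty
set $\Delta$ of transitions $(q,op,q')$, where $op$ is $inc_i$, $dec_i$ or
$zero_i$ with $i\in\{1,2\}$. The operation $dec_i$ requires counter $i$ to be
positive, and $zero_i$ requires it to be zero. At most one transition is enabled
in each configuration. We assume that $q_F$ has no outgoing transition and is
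entered only by increments. The machine \emph{accepts} if its computation from
$(q_0,0,0)$ reaches $q_F$. It \emph{rejects} if this computation is finite and
does not reach $q_F$. Since machines simulate Turing machines \cite{Min67}, the
usual recursive inseparability of acceptance and rejection holds for them.

\begin{Proposition}\label{prop:minsky}
No decidable set contains all accepting machines and no rejecting machine.
\end{Proposition}

\section{Games on Multi B\"uchi Rewrite Systems}

\begin{Definition}[Game]
A \emph{game} is an MBRS in which every left-hand side is owned either by
\emph{Scheduler} or by \emph{Opponent}. In one \emph{move}, Scheduler selects a
redex of the current term, and the owner of its left-hand side selects the rule
that is applied to it. A \emph{play} is a sequence of moves that is infinite or
ends in a term without redexes. Strategies may depend on the whole history.
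\end{Definition}

\begin{Definition}[Objective]
An \emph{objective} is a set $\Omega$ of types. It is an \emph{invariant} if,
for some $S\in P_n$, it consists of all types $(K,K^\omega)$ with
$K\subseteq S$.
\end{Definition}

\subsection{Main results}

Fix $n$, a set $K\in P_n$ and an objective $\Omega$. The input of the following
problems is a game with $n$ components and a variable $X$.
\begin{description}
\item[Problem 1$(K)$:] \emph{Can Scheduler ensure that the play from $X$ has a
finite prefix of type $(K,\emptyset)$?}
\item[Problem 2$(\Omega)$:] \emph{Can Scheduler ensure that the play from $X$ is
infinite and has its type in $\Omega$?}
\end{description}
If Opponent owns nothing, both problems are decidable by Theorem \ref{thm:boz}.
They are also decidable for parallel games and for sequential games (Proposition
\ref{prop:parseq}). Problem 1$(\emptyset)$ and Problem 2$(\emptyset)$ are
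trivial.

\begin{Theorem}\label{thm:finite}
Let $K\neq\emptyset$.
\begin{enumerate}
\item Problem 1$(K)$ is undecidable for games in normal form.
\item For synchronization-free games, Problem 1$(K)$ is decidable in exponential
time if $|K|=1$, and is undecidable if $|K|\geq2$.
\end{enumerate}
The lower bounds hold even if Opponent owns just one left-hand side, which is a
variable.
\end{Theorem}

\begin{Theorem}\label{thm:infinite}
Let $\Omega\neq\emptyset$.
\begin{enumerate}
\item Problem 2$(\Omega)$ is undecidable for games in normal form.
\item For synchronization-free games, Problem 2$(\Omega)$ is decidable in
exponential time if $\Omega$ is an invariant, and is undecidable otherwise.
\end{enumerate}
The lower bounds hold even if Opponent owns just one left-hand side, which is a
variable.
\end{Theorem}

For infinite derivations, Theorem \ref{thm:boz} is proved by induction on
$|K|+|K^\omega|$. A singleton $\{(K,K^\omega)\}$ is an invariant only if
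$K=\emptyset$. So for synchronization-free games, exactly the base case of that
induction remains decidable.

If returns are forbidden as well, we do not have a complete classification, but
undecidability persists.

\begin{Theorem}\label{thm:pa}
Let $|K|\geq3$ and $K^\omega\subseteq K$. Problem 1$(K)$ and Problem
2$(\{(K,K^\omega)\})$ are undecidable for games that consist of an initial rule
$X\to T_1\pc T_2$ and two context-free systems, with start variables $T_1$ and
$T_2$, over disjoint sets of variables.
\end{Theorem}

\subsection{Controller synthesis for a fragment of ALTL}

Take $P_n$ as the set of actions, and let the propositional formula $\psi_i$
hold for the actions that contain $i$. Thus $\psi_1,\ldots,\psi_n$ are logically
independent. An infinite sequence of actions satisfies $F\psi_i$ (resp.\
$GF\psi_i$) if some action (resp.\ infinitely many actions) in it satisfy
$\psi_i$. Fix a Boolean combination $\varphi$ of these formulae.

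In the \emph{synthesis problem for $\varphi$} we are given a PRS, a variable
$X$, and a set of left-hand sides at which a controller selects the rule. All
other choices, including the choice of the redex, are adversarial. We ask for a
strategy of the controller under which every infinite derivation from $X$
satisfies $\varphi$. If the set is empty, this is the model-checking problem
restricted to infinite runs that is solved in \cite{Boz04}. Below, validity and
equivalence refer to infinite sequences.

\begin{Theorem}\label{thm:altl}
For PRSs in normal form, the synthesis problem for $\varphi$ is decidable if,
and only if, $\varphi$ is valid. For synchronization-free PRSs in normal form,
it is decidable if, and only if, $\varphi$ is valid or is equivalent to
$\bigvee_{i\in B}F\psi_i$ for some $B\in P_n$.
\end{Theorem}

\begin{proof}
Let $\Re_i$ consist of the rules whose action satisfies $\psi_i$, and let the
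controller be Opponent. Every game arises in this way, after relabelling its
rules by their colours. The truth of $\varphi$ on an infinite derivation depends
only on its type. Let $\Omega$ be the set of types that falsify $\varphi$. By
Borel determinacy \cite{Mar75}, a controller exists exactly when the answer to
Problem 2$(\Omega)$ is negative. Every type is realized by some infinite
sequence of actions. Hence $\Omega$ is empty exactly when $\varphi$ is valid,
and $\Omega$ is the invariant given by $S$ exactly when $\varphi$ is equivalent
to $\bigvee_{i\notin S}F\psi_i$. Now apply Theorem \ref{thm:infinite}.
\end{proof}

Six patterns are listed in \cite{Boz04}: safety $Gp$, guarantee $Fp$, obligation
$Fp\to Fq$, response $GFp$, persistence $FGp$ and reactivity $GFp\to GFq$. For
synchronization-free systems, and with the restriction to infinite runs,
synthesis is decidable for guarantee and undecidable for the other five.

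\section{Decidability and undecidability of the games}

We first treat parallel and sequential games. Subsection \ref{sec:duel} presents
the construction behind all our lower bounds. Subsections \ref{sec:finite} and
\ref{sec:infinite} apply it to finite and to infinite derivations.

\subsection{Decidable cases}

\begin{Proposition}\label{prop:parseq}
Problems 1$(K)$ and 2$(\Omega)$ are decidable for parallel games and for
sequential games.
\end{Proposition}

\begin{proof}
Each winning condition is recognized by a deterministic parity automaton that
reads colours, and we keep its state in a finite control. For Problem 1$(K)$ we
enter a winning sink as soon as the prefix has type $(K,\emptyset)$. Otherwise
Scheduler loses when she is blocked.

In a sequential game the terms reachable from $X$ are stacks, and a redex
consists of the top one or two symbols. So we obtain a pushdown parity game. In
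a parallel game these terms are vectors in $\mathbb{N}^{\Var}$. Split a move as
follows. Scheduler names a left-hand side and subtracts it, its owner selects a
rule by changing the control state, and Scheduler adds the right-hand side by
forced moves. This game is single-sided. In both cases Proposition
\ref{prop:games} applies.
\end{proof}

The next lemma is proved in Appendix \ref{app:dec}.

\begin{Lemma}\label{lem:dec}
Given a synchronization-free game and a variable $X$, one can decide in
exponential time whether Scheduler can force from $X$ the application of a rule
from a given set, and whether she can force an infinite play.
\end{Lemma}

It gives the upper bounds of Theorems \ref{thm:finite} and \ref{thm:infinite}.
Let $S$ be the singleton $K$ in the first case, and the set that defines the
invariant in the second. Call a rule \emph{forbidden} if its colour is not
contained in $S$. Scheduler loses if a forbidden rule is applied before she has
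won. We may therefore delete the forbidden rules, and also all rules whose
left-hand side is owned by Opponent and has a forbidden rule. In the remaining
game Scheduler has to force a rule of colour $K$ in the first case, and an
infinite play in the second.

\subsection{A duel on two independent threads}\label{sec:duel}

We simulate a machine by two threads, each of which stores one counter. They
have to agree on the sequence of transitions although they cannot communicate.

Each state of a thread shows a flag, $0$ or $1$. Whenever Scheduler advances one
thread, she implicitly claims that the other one shows a certain flag $g$.
Opponent may let the claim pass, or he may \emph{challenge} it by ending the
thread at an exit $c_g$. Scheduler can \emph{answer} by ending the other thread
at an exit $a_g$, provided that it does show $g$. A further exit $b$ lets
Opponent \emph{block} a thread that tries to change its flag after a challenge.
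In this way each thread can, in effect, read one bit of the other. Numbers are
then transmitted by raising and lowering the flag repeatedly.

\begin{Lemma}\label{lem:duel}
From a machine $\Mach$ one can compute two context-free games over disjoint sets
of variables, with start variables $T_1$ and $T_2$ and with all colours empty,
such that the following holds. Each of them has its own five \emph{exits}
$a_0,a_1,c_0,c_1,b$. These are variables that occur in rules only as entire
right-hand sides. In the game from $T_1\pc T_2$, called the \emph{duel}:
\begin{enumerate}
\item If $\Mach$ accepts, Scheduler can force both threads to reach exits that
form one of the unordered pairs
\[ \{a_0,c_0\},\quad\{a_1,c_1\},\quad\{a_0,b\}. \]
\item If $\Mach$ rejects, Opponent has a strategy under which every play is
finite, a thread reaches $b$ only after the other has reached $c_1$, and two
exits reached in the same play form one of the unordered pairs
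\[ \{a_0,a_0\},\quad\{a_0,a_1\},\quad\{a_0,c_1\},\quad\{a_1,c_0\},\quad
   \{c_0,c_0\},\quad\{c_1,b\}. \]
\end{enumerate}
\end{Lemma}

The proof is in Appendix \ref{app:duel}. For most purposes three kinds of exit
are enough. Give each exit a \emph{value} in $\{0,1,2\}$ as follows.
\[
\begin{array}{c|ccc}
 & a_1,\ c_1 & a_0 & c_0,\ b\\ \hline
\text{thread 1} & 0 & 1 & 2\\
\text{thread 2} & 0 & 2 & 1
\end{array}
\]

\begin{Remark}\label{rem:values}
Whichever thread takes which exit, the two values are equal for every pair in
part 1 of Lemma \ref{lem:duel}, and different for every pair in part 2.
\end{Remark}

In every reduction below, Scheduler wins if $\Mach$ accepts and loses if $\Mach$
rejects. By Proposition \ref{prop:minsky} this proves undecidability.

\begin{proof}[Proof of Theorem \ref{thm:pa}]
Choose distinct $j_0,j_1,j_2\in K$. For an exit $o$ of value $v$, put
$C=\{j_v\}$ if $o$ belongs to thread 1, and $C=K\setminus\{j_v\}$ if it belongs
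to thread 2. Add a new variable $L_o$ and the rules $o\col{C}L_o$ and
$L_o\col{C\cap K^\omega}L_o$. No single set $C$ equals $K$, and the sets of the
two threads have union $K$ exactly when the values are equal.

If $\Mach$ accepts, Scheduler forces equal values and then runs the two loops
alternately. This wins both games. If $\Mach$ rejects, Opponent ensures that
some element of $K$ never occurs in a colour.
\end{proof}

For the other reductions we let a thread discard its stack after it has exited.
For $i=1,2$, every exit $o$ and every variable $Y$ of thread $i$, add the rules
\[ T_i'\to E_i.(T_i),\qquad Y.(o)\to o,\qquad E_i.(o)\to\hat o, \]
where $T_i'$, $E_i$ and $\hat o$ are new variables. We say that the thread
\emph{delivers $t$ with colour $C$} at $o$ if we also add $\hat o\col{C}t$. We
shall further use new variables $R,R',J,V,V',L,D$ and the rules
\[ R\to J.(R'),\qquad R'\to T_1'\pc T_2',\qquad L\to L. \]
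None of the variables $J,V,V',D$ is a left-hand side. Scheduler owns all
left-hand sides outside the duel.

A \emph{round} begins with an application of $R\to J.(R')$. It consists of the
moves that start the two threads, their duel, the discarding of their stacks,
their deliveries, and possibly a return to this occurrence of $J$. Threads will
deliver only $\eps,V,V',R,L$ or $D$. Returns to $J$ will lead from $J.(V)$ or
$J.(V')$ to $R$, $L$ or $D$.

\begin{Remark}\label{rem:round}
None of $R,L,D$ can be rewritten to $\eps$, $V$ or $V'$. Hence a round can
return from $J.(V)$ only if one of its threads has delivered $V$ and the other
$\eps$, and likewise for $V'$. If $\Mach$ rejects, we let Opponent follow the
strategy of Lemma \ref{lem:duel} in each round separately. Then every round has
finitely many moves, so an infinite play uses $L\to L$ or has infinitely many
rounds.
\end{Remark}

The duel gives Opponent many variables. The following lemma, proved in Appendix
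\ref{app:one}, accounts for the last sentence of Theorems \ref{thm:finite} and
\ref{thm:infinite}.

\begin{Lemma}\label{lem:one}
Each reduction in Subsections \ref{sec:finite} and \ref{sec:infinite} can be
modified, without adding synchronization, so that Opponent owns only one
variable and no other left-hand side.
\end{Lemma}

\subsection{Undecidability results on finite derivations}\label{sec:finite}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:finite}]
For part 1, start with $X\to T_1'\pc T_2'$. Add the rule
$\hat o_1\pc\hat o_2\col{K}D$ whenever $o_1$ and $o_2$ are exits of thread 1 and
thread 2 with equal values. All other colours are empty, so the claim follows
from Lemma \ref{lem:duel} and Remark \ref{rem:values}.

For part 2, split $K$ into disjoint nonempty sets $K_1$ and $K_2$. Start from
$R$, add $J.(V)\col{K}D$, and use the following deliveries. Nonempty colours are
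shown in brackets.
\[
\begin{array}{c|ccc}
\text{value} & 0 & 1 & 2\\ \hline
\text{thread 1} & V & \eps & D\ [K_1]\\
\text{thread 2} & \eps & V & D\ [K_2]
\end{array}
\]
If both values are $0$, or both are $1$, Scheduler obtains $K$ from the return.
If both are $2$, she obtains it from the deliveries. If the values differ, the
return is impossible and at most one of $K_1,K_2$ occurs.
\end{proof}

\subsection{Undecidability results on infinite derivations}\label{sec:infinite}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:infinite}]
For part 1, choose $(K,K^\omega)\in\Omega$. Start with $X\to T_1'\pc T_2'$. Add
a new variable $L'$, the rule $L'\col{K^\omega}L'$, and the rules
$\hat o_1\pc\hat o_2\col{K}L'$ for exits of the two threads with equal values.
If $\Mach$ accepts, Scheduler forces an infinite play of type $(K,K^\omega)$. If
$\Mach$ rejects, Opponent forces a finite play.

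For part 2, let $\Omega$ be nonempty and not an invariant. At least one of the
following cases occurs.
\begin{description}
\item[A] $(K,\emptyset)\notin\Omega$ and $(K,I)\in\Omega$ for some
$I\subseteq K$.
\item[B] $(K,\emptyset)\in\Omega$ and $(K,I)\notin\Omega$ for some
$I\subseteq K$.
\item[C] $(K,\emptyset)\notin\Omega$ and $(K',\emptyset)\in\Omega$ for some
$K\subseteq K'$.
\item[D] $(K_1,\emptyset),(K_2,\emptyset)\in\Omega$ and
$(K_1\cup K_2,\emptyset)\notin\Omega$ for some $K_1,K_2$.
\end{description}
Indeed, if \textbf{A} and \textbf{B} fail, then $\Omega$ consists of the types
whose first component lies in the nonempty family
$\{K\mid(K,\emptyset)\in\Omega\}$. If \textbf{C} and \textbf{D} fail too, this
family is closed under subsets and unions. It is then the power set of some $S$,
and $\Omega$ is an invariant.

\medskip\noindent\textbf{Case A.}
Start with $X\col{K}R$, add $J.(V)\col{I}R$, and use the deliveries
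\[
\begin{array}{c|ccc}
\text{value} & 0 & 1 & 2\\ \hline
\text{thread 1} & V & \eps & R\\
\text{thread 2} & \eps & V & D\ [I]
\end{array}
\]
If $\Mach$ accepts, Scheduler forces equal values in each round. Whatever the
value is, she can then apply a rule of colour $I$ and obtain a new occurrence of
$R$, on which she plays the next round. The play has type $(K,I)\in\Omega$.

If $\Mach$ rejects, no round returns. So a round creates at most one occurrence
of $R$, and does so only if thread 1 has value $2$. In that case thread 2 never
has value $2$, and all colours in the round are empty. An infinite play has
infinitely many rounds, each of which creates the next. Its type is
$(K,\emptyset)\notin\Omega$.

\medskip\noindent\textbf{Case B.}
Here we need all five exits. Start with $X\col{K}R$. Give colour $I$ to the
rules of the duel whose right-hand side is $c_1$. Add $J.(V)\to R$ and
$J.(V')\to L$, and use in both threads the deliveries
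\[
\begin{array}{c|ccccc}
\text{exit} & a_0 & c_0 & a_1 & c_1 & b\\ \hline
\text{delivery} & V & \eps & \eps\ [I] & V' & R
\end{array}
\]
If $\Mach$ accepts, Scheduler follows part 1 of Lemma \ref{lem:duel} in each
round. The pairs $\{a_0,c_0\}$ and $\{a_0,b\}$ give her a new occurrence of $R$
using only empty colours. The pair $\{a_1,c_1\}$ gives her $L$, and she then
applies $L\to L$ forever. In either event the play is infinite and, since
$I\subseteq K$, has type $(K,\emptyset)\in\Omega$.

Let $\Mach$ reject. A return from $J.(V')$ would need the pair $\{c_1,a_1\}$ or
$\{c_1,c_0\}$. Both are excluded, so $L$ never appears. The pair $\{a_0,c_0\}$
is excluded too, so a return from $J.(V)$ needs the pair $\{a_0,a_1\}$, and it
comes after the delivery of colour $I$. A delivery of $R$ at $b$ comes after the
other thread has entered $c_1$, by a rule of colour $I$. Thus a round creates at
most one occurrence of $R$, and if it does, it contains a rule of colour $I$.
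Every infinite play therefore has type $(K,I)\notin\Omega$.

\medskip\noindent\textbf{Case C.}
Start from $R$, add $J.(V)\col{K'}L$, and use the deliveries
\[
\begin{array}{c|ccc}
\text{value} & 0 & 1 & 2\\ \hline
\text{thread 1} & V & \eps & L\ [K]\\
\text{thread 2} & \eps & V & D\ [K']
\end{array}
\]
With equal values Scheduler obtains an infinite play of type
$(K',\emptyset)\in\Omega$. If $\Mach$ rejects, the round does not return. A play
is then infinite only if thread 1 has value $2$, in which case thread 2 does
not. Its type is $(K,\emptyset)\notin\Omega$.

\medskip\noindent\textbf{Case D.}
Start from $R$, add $J.(V)\to L$, and use the deliveries
\[
\begin{array}{c|ccc}
\text{value} & 0 & 1 & 2\\ \hline
\text{thread 1} & V\ [K_1] & \eps\ [K_1] & V\ [K_2]\\
\text{thread 2} & \eps\ [K_1] & V\ [K_1] & \eps\ [K_2]
\end{array}
\]
With equal values Scheduler obtains an infinite play of type $(K_1,\emptyset)$
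or $(K_2,\emptyset)$. If $\Mach$ rejects, a play is infinite only if the round
returns. The only pairs of different values that permit this are $(0,2)$ and
$(2,0)$, and both give the type $(K_1\cup K_2,\emptyset)\notin\Omega$.
\end{proof}

\newpage
\appendix
\noindent{\LARGE\textbf{APPENDIX}}

\section{Proof of Lemma \ref{lem:duel}}\label{app:duel}

We split the machine into two context-free systems, make them agree by means of
flags, and finally let Opponent enforce the reading of flags. Put $k=|\Delta|$
and identify the transitions with the numbers $k+1,\ldots,2k$. The \emph{top} of
a term $X_1.(X_2.(\ldots X_h\ldots))$ is $X_h$, and its \emph{height} is $h$.

\subsection{Splitting the machine}

For $i=1,2$, the system $\mathcal{C}_i$ has its own variables $[s,\ell]$ with
$s\in Q\cup\{?\}$ and $\ell\in\{0,+\}$. It starts from $T_i=[q_0,0]$. We call
its rules \emph{instructions}. For every transition $m=(q,op,q')$, every
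$s\in\{q,?\}$ and every $\ell$, it has the following instruction, with label
$m$:
\[
\begin{array}{ll}
{[s,\ell]}\to[?,\ell].([q',+]) & \text{if } op=inc_i,\\
{[s,+]}\to\eps & \text{if } op=dec_i,\\
{[s,0]}\to[q',0] & \text{if } op=zero_i,\\
{[s,\ell]}\to[q',\ell] & \text{if $op$ concerns the other counter.}
\end{array}
\]
In a reachable term the outermost variable has $\ell=0$ and all others have
$\ell=+$. In particular $\eps$ is not reachable.

\begin{Lemma}\label{lem:split}
A finite word over $\Delta$ labels derivations from both $T_1$ and $T_2$ if, and
only if, it is a prefix of the computation of $\Mach$. After such a word, the
top in $\mathcal{C}_2$ has the form $[q_F,\ell]$ if, and only if, $\Mach$ is in
$q_F$.
\end{Lemma}

\begin{proof}
We use induction on the word, with the following invariant. The height in
$\mathcal{C}_i$ exceeds counter $i$ by one. The first entry of its top is $?$ if
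the last operation was $dec_i$, and is the current state of $\Mach$ otherwise.
So at least one of the two tops records the state. Consequently both systems
have an applicable instruction with label $m$ exactly when $m$ is enabled in
$\Mach$, and these instructions preserve the invariant. The last assertion holds
because $q_F$ is entered only by increments.
\end{proof}

\subsection{Flags and guards}

Subdivide each instruction $A\to t$ with label $m$ into a chain of $4m$
\emph{steps}
\[ A\to A_1,\quad A_1\to A_2,\quad\ldots,\quad A_{4m-1}\to t \]
through new variables. We call the old and the new variables \emph{states}, and
the right-hand side of a step its \emph{target}. Each state has a \emph{flag}
and each step has a \emph{guard}, both in $\{0,1\}$. The chain is made of $2m$
consecutive pairs of steps, of two kinds:
\begin{itemize}
\item a \emph{send} has guards $0,0$, and the state between its steps has
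flag $1$;
\item a \emph{receive} has guards $1,0$, in this order, and the state between
its steps has flag $0$.
\end{itemize}
All other states have flag $0$. In thread 1 the chain consists of $m$ receives
followed by $m$ sends. In thread 2 it consists of $m$ sends followed by $m$
receives. In addition, each state $[q_F,\ell]$ of thread 2 gets a \emph{final
step}, which has guard $0$ and no target.

The flag of a thread is the flag of its top. A step of one thread is
\emph{legal} if its guard equals the current flag of the other thread. A
\emph{legal run} is a derivation from $T_1\pc T_2$ by non-final steps, each of
which is legal when it is taken. The construction has the following properties.
\begin{description}
\item[F1] Every step that enters or leaves a state with flag $1$ has guard $0$.
Hence in a legal run the two flags are never both $1$.
\item[F2] A step with guard $1$ leads to a state with flag $0$ whose only step
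has guard $0$.
\end{description}

\begin{Lemma}\label{lem:legal}
If $\Mach$ accepts, then after some legal run a final step is available and
legal. If $\Mach$ rejects, then legal runs have bounded length, and none of them
reaches a state with a final step.
\end{Lemma}

\begin{proof}
Let $\Mach$ accept. For each transition of the computation, both threads execute
the chain given by Lemma \ref{lem:split}. They execute each send together with
the corresponding receive, in the order sender, receiver, sender, receiver.
These four steps are legal. At the end thread 2 has top $[q_F,\ell]$ and thread
1 has flag $0$.

Now consider any legal run. Divide each chain into its block of receives and its
block of sends, and number the blocks in order of execution:
\[
\text{thread 1: } B_1\,S_2\,B_3\,S_4\ldots\qquad\qquad
\text{thread 2: } S_1\,B_2\,S_3\,B_4\ldots
\]
Here the $B_h$ consist of receives and the $S_h$ of sends. Each block has more
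than $k$ and at most $2k$ of them.

When the first step of a receive is taken, the other thread is in the middle of
a send. We say that this send \emph{serves} the receive. A send serves at most
one receive, because the second step of the receive is legal only after the send
has ended.

While a thread executes $B_h$ its flag is $0$. During that time the other thread
takes no step with guard $1$, so it cannot pass from one block of sends to the
next. Thus all receives of a completed block $B_h$ are served in a single block
$S_{\sigma(h)}$, where $\sigma(h)\equiv h\pmod2$. Two completed blocks contain
more than $2k$ receives, so they are served by different blocks. Hence $\sigma$
is strictly increasing on the completed blocks of each thread, and therefore
$\sigma(h)\geq h$.

Suppose that $\sigma(h)\geq h+2$. Then the other thread completed $B_{h+1}$
before the first step of $B_h$. So $B_{h+1}$ was served by a block that precedes
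$B_h$, which contradicts $\sigma(h+1)\geq h+1$. We conclude that $\sigma(h)=h$
for every completed block $B_h$.

Assume that thread 2 has completed $N$ chains, with labels $m_1',\ldots,m_N'$.
Then $B_{2N}$ is complete, so thread 1 has begun $S_{2N}$, and all of
$B_1,\ldots,B_{2N}$ are complete. Let $m_1,\ldots,m_N$ be the labels of the
first $N$ chains of thread 1. Since $S_{2j-1}$ serves $B_{2j-1}$, we have
$m_j\leq m_j'$. Since $S_{2j}$ serves $B_{2j}$, we have $m_j'\leq m_j$. By Lemma
\ref{lem:split}, $m_1'\ldots m_N'$ is a prefix of the computation of $\Mach$.

If $\Mach$ rejects after $N_0$ transitions, it follows that thread 2 never
reaches a state $[q_F,\ell]$ and completes at most $N_0$ chains. It never begins
$S_{2N_0+3}$, so thread 1 never completes $B_{2N_0+3}$. This bounds the length
of the run.
\end{proof}

\subsection{The duel}

The variables of a thread are its states, owned by Scheduler, a variable
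$\st{e}$ for each of its steps $e$, owned by Opponent, and its five exits. The
rules are
\[
\begin{array}{ll}
A\to a_f & \text{for each state $A$ with flag $f$},\\
A\to\st{e} & \text{for each step $e$ from $A$},\\
\st{e}\to t & \text{if $e$ is not final and has target $t$},\\
\st{e}\to c_g & \text{if $e$ has guard $g$},\\
\st{e}\to b & \text{if $e$ has guard $0$}.
\end{array}
\]
They are context-free. We say that Opponent \emph{lets $e$ pass} if he rewrites
$\st{e}$ to the target of $e$.

\medskip\noindent\textbf{Part 1.}
Let $\Mach$ accept. Scheduler follows the run of Lemma \ref{lem:legal} and then
its final step. For each step $e$ she applies $A\to\st{e}$ and at once selects
the redex $\st{e}$. At the final step, if not earlier, Opponent has to choose an
exit. This exit is $c_g$, where $g$ is the guard of the current step, or it is
$b$ and $g=0$. The step is legal, so the other thread is in a state with flag
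$g$, and Scheduler rewrites that state to $a_g$. The resulting pair is
$\{a_0,c_0\}$, $\{a_1,c_1\}$ or $\{a_0,b\}$.

\medskip\noindent\textbf{Part 2.}
Let $\Mach$ reject. Until he first chooses an exit, Opponent maintains that the
steps he has let pass form a legal run. He takes the flags of the threads to be
those at the end of this run. So a thread at $\st{e}$ has the flag of the source
of $e$, and a thread at $a_f$ has flag $f$. When Scheduler selects $\st{e}$ and
$e$ is legal, he lets $e$ pass. This is possible, since by Lemma \ref{lem:legal}
the step $e$ is not final. If $e$ is illegal and has guard $g$, he chooses
$c_g$.

By Lemma \ref{lem:legal} this phase has boundedly many moves. If both threads
exit without such a challenge, then by \textbf{F1} the pair is $\{a_0,a_0\}$ or
$\{a_0,a_1\}$.

Suppose that Opponent has chosen $c_g$. The other thread has flag $1-g$. If it
has already exited, it is at $a_{1-g}$. Otherwise Opponent continues as follows.
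\begin{itemize}
\item If $g=0$, the other thread has flag $1$, and by \textbf{F1} its next step
has guard $0$. If Scheduler selects that step, Opponent chooses $c_0$. So this
thread ends at $a_1$ or $c_0$.
\item If $g=1$, the other thread has flag $0$. Opponent lets steps with guard
$1$ pass, and chooses $b$ at a step with guard $0$. By \textbf{F2} at most one
step passes and the flag stays $0$. So this thread ends at $a_0$ or $b$.
\end{itemize}
Every play is therefore finite, and $b$ is reached only after $c_1$. The pairs
that arise after a challenge are $\{a_1,c_0\}$, $\{c_0,c_0\}$, $\{a_0,c_1\}$ and
$\{c_1,b\}$. This proves Lemma \ref{lem:duel}.\qed

\section{Proof of Lemma \ref{lem:one}}\label{app:one}

In our reductions Opponent owns only the variables $\st{e}$. Each of them has at
least one and at most three rules of empty colour. List their right-hand sides,
with repetitions if necessary, as $t_{e,1},t_{e,2},t_{e,3}$. The only other
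rules of Opponent are the rules $\st{e}\col{I}c_1$ of Case B.

Introduce a variable $U$, the only one that Opponent will own, with the rules
$U\to U_j$ for $j=1,2,3$. In Case B also add $U\col{I}U_4$, and put
$t_{e,4}=c_1$ if $e$ has guard $1$, and $t_{e,4}=L$ otherwise. Replace the rules
for $\st{e}$ by
\[ \st{e}\to Y_e.(U),\qquad Y_e.(U_j)\to Z_{e,j},\qquad Z_{e,j}\to t_{e,j}, \]
where $U_j$, $Y_e$ and $Z_{e,j}$ are new variables.

If $\Mach$ accepts, Scheduler plays as before, and replaces each move at
$\st{e}$ by the four corresponding moves in succession. The only new option of
Opponent is to produce $L$ in Case B. Scheduler then applies $L\to L$ forever,
and the type is $(K,\emptyset)\in\Omega$.

If $\Mach$ rejects, Opponent treats the selection of $U$ in $Y_e.(U)$ as the
selection of $\st{e}$ in the old game, and chooses the $U_j$ that corresponds to
his old reply. Erasing the three auxiliary moves, whose colours are empty, maps
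each sequence of moves to one that follows his old strategy and has the same
nonempty colours. Infinite sequences are mapped to infinite ones. So he still
wins.\qed

\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}

We treat two \emph{goals} together. For \emph{reachability}, some rules are
marked and the goal is that one of them is applied. For \emph{survival}, no rule
is marked and the goal is that the play is infinite.

For a term $t$ and a set $H\subseteq\Var\cup\{\eps\}$, write $t\models H$ if
Scheduler can ensure that the play from $t$ meets the goal or visits a term in
$H$. These games are open or closed, hence determined. So if $t\not\models H$,
Opponent has a strategy that avoids both the goal and $H$.

Call a rule \emph{good for $H$} if it is marked or its right-hand side $t'$
satisfies $t'\models H$. Let $\Next(u,H)$ mean that $u$ is a left-hand side and
that some rule for $u$ is good for $H$, if Scheduler owns $u$, or all rules for
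$u$ are good for $H$, if Opponent owns $u$. Clearly $\eps\models H$ exactly when
$\eps\in H$, and for a variable $X$,
\begin{equation}\label{eq:var}
X\models H\quad\Longleftrightarrow\quad X\in H\ \text{ or }\ \Next(X,H).
\end{equation}

\begin{Lemma}\label{lem:comp}
In a synchronization-free game the following properties hold.
\begin{enumerate}
\item Let $t\neq\eps$. Then $Y.(t)\models H$ if, and only if, $t\models H'$,
where $H'$ contains the variables $W$ with $\Next(Y.(W),H)$, and contains $\eps$
exactly when $Y\models H$.
\item $t_1\pc t_2\models H$ if, and only if, one of the following conditions
holds for some $\{i,j\}=\{1,2\}$:
\begin{enumerate}
\item $t_i\models\emptyset$;
\item $t_i\models H$ and $t_j\models\{\eps\}$;
\item $t_i\models H\cup\{\eps\}$, $t_j\models H$ and $t_j\models\{\eps\}$.
\end{enumerate}
\end{enumerate}
\end{Lemma}

\begin{proof}
1. If $t\models H'$, Scheduler plays inside the call until the inner term lies
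in $H'$. She then continues from $Y$, or selects the redex $Y.(W)$.

If $t\not\models H'$, Opponent avoids the goal and $H'$ inside the call. While
the inner term is nonempty, the whole term is not in $H$. If the inner term
vanishes, then $Y\not\models H$. If Scheduler selects the outermost redex
$Y.(W)$, then $\Next(Y.(W),H)$ fails, so Opponent can ensure that the rule
applied is not good for $H$. In both cases he continues with a winning strategy
from the new term.

2. In case (a) Scheduler plays only in $t_i$. In case (b) she plays in $t_i$ for
$H$, and then in $t_j$ for $\{\eps\}$. In case (c) she plays in $t_i$ for
$H\cup\{\eps\}$. She then plays in $t_j$ for $H$ if $t_i$ has vanished, and for
$\{\eps\}$ otherwise.

Conversely, assume that all the conditions fail. As there is no synchronization,
every redex lies in one component. Opponent can therefore follow separate
strategies in the two components, and if both strategies avoid the goal, so does
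their combination. The whole term lies in $H$ only when one component is $\eps$
and the other lies in $H$.

If $t_i\not\models H\cup\{\eps\}$ for some $i$, Opponent uses the corresponding
strategy in $t_i$, and the one given by $t_j\not\models\emptyset$ in $t_j$.
Assume now that both components satisfy $H\cup\{\eps\}$. If neither satisfies
$H$, he keeps both out of $H$. If, say, $t_1\models H$, then
$t_2\not\models\{\eps\}$ because (b) fails, and $t_1\not\models\{\eps\}$ because
(c) fails. He then keeps both components nonempty. In all cases he avoids $H$
and the goal.
\end{proof}

A \emph{table} is a set $\tau$ of pairs $(X,H)$. Given $\tau$, we evaluate
statements $t\models H$, where $t$ is a right-hand side, as follows. For a
variable $X$, the statement is true if $(X,H_0)\in\tau$ for some
$H_0\subseteq H$. For $\eps$, it is true if $\eps\in H$. For a parallel
composition of variables we fix a bracketing and use part 2 of Lemma
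\ref{lem:comp}. For $Y.(Z)$ we use part 1. This is not circular, since the
right-hand sides of returns are variables.

Let $\Phi(\tau)$ be the set of pairs $(X,H)$ for which the right side of
(\ref{eq:var}) evaluates to true. The map $\Phi$ is monotone and computable in
exponential time, and there are $|\Var|\cdot2^{|\Var|+1}$ pairs. So its least
and greatest fixed points can be computed in exponential time. By
(\ref{eq:var}) and Lemma \ref{lem:comp}, the table
$\tau^*=\{(X,H)\mid X\models H\}$ is a fixed point. We show that it is the least
one for reachability and the greatest one for survival.

\medskip\noindent\textbf{Reachability.}
Write $t\models_dH$ if Scheduler can force the goal or $H$ within $d$ moves, and
let $\tau_d$ be the corresponding table. The ``only if'' directions of Lemma
\ref{lem:comp} hold with $\models_d$ in place of $\models$ throughout. The proof
is the same, because the combined strategy of Opponent resists for $d$ moves if
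each of its parts does. Hence $\tau_{d+1}\subseteq\Phi(\tau_d)$. Also
$\tau_0\subseteq\Phi(\emptyset)$, so every $\tau_d$ is contained in the least
fixed point. The game is finitely branching, and K\"onig's lemma gives
$\tau^*=\bigcup_d\tau_d$.

\medskip\noindent\textbf{Survival.}
Write $t\models^dH$ if Scheduler can force the play to visit $H$ or to last at
least $d$ moves, and let $\tau^d$ be the corresponding table. The ``if''
directions of Lemma \ref{lem:comp} hold with $\models^d$ throughout, by the same
strategies of Scheduler. Hence $\Phi(\tau^d)\subseteq\tau^{d+1}$. Since $\tau^0$
contains all pairs, every $\tau^d$ contains the greatest fixed point. If
$X\not\models H$, Opponent has a strategy whose plays are all finite and avoid
$H$. By K\"onig's lemma their lengths are bounded, so $(X,H)\notin\tau^d$ for
some $d$. Thus $\tau^*=\bigcap_d\tau^d$.

\medskip
In both cases $\tau^*$ is computable in exponential time, and Scheduler can
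force the goal from $X$ exactly when $(X,\emptyset)\in\tau^*$. This proves Lemma
\ref{lem:dec}.\qed

\end{document}
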